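# Dimension-Free Linear Convergence and the Optimal Rate for Random Semidefinite Programs with Nonnegative Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semidefinite programs of order $n$ whose costs and bounds act on single entries and are drawn independently from a fixed finite list. We assume Slater-type conditions and a condition that makes the semidefinite constraint active. The Lovász and Schrijver theta problems of $G(n,p)$ are examples for every fixed $p\in(0,1)$. Our complexity bounds hold with high probability as $n\to\infty$, with the accuracy $\varepsilon$ fixed.

We prove that ADMM, started at zero with any fixed scaled penalty, reaches KKT residual $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, independently of $n$. We then find the best linear rate among methods that alternate Lipschitz spectral and entrywise operations with bounded coefficients. This class includes semismooth Newton-CG steps taken at suitably regular matrices. The best rate is attained by a first order method tuned to the distribution of the data. For the Lovász problem of $G(n,1/2)$ it equals $\sqrt{16/\pi^2-1}$. Finally, for linear costs, all but a vanishing fraction of the eigenvalues of the Newton matrices at late ADMM iterates are bounded away from zero.

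## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, with inner product $\langle X,Y\rangle=n^{-1}\operatorname{tr}(XY)$ and norm $\|\cdot\|$. Let $\Pi$ be the projection onto the positive semidefinite cone. Write $\mathbf 1$ for the matrix with zero diagonal and all other entries equal to $n^{-1/2}$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

Let $w$ be a random element of a finite set $\Omega$, with each value having positive probability. Let $w_{ij}=w_{ji}$, $i<j$, be independent copies of $w$. Given closed proper convex functions $\psi_w$ on $\mathbb R$, put
$$F(X)=\frac1{n^2}\sum_{i\ne j}\psi_{w_{ij}}(\sqrt n\,X_{ij})\quad\text{if }\operatorname{tr}X=n,$$
and $F(X)=+\infty$ otherwise. We consider the pair
$$({\rm P})\quad\min\{F(X)\mid X\succeq0\},\qquad({\rm D})\quad\max\{-F^*(S)\mid S\succeq0\}.$$
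All theorems and their proofs remain valid with $\operatorname{diag}X=(1,\dots,1)$ in place of the trace constraint. We speak of the *SDP+ case* when each $\psi_w$ is a linear function restricted to a closed interval, which may be a point or unbounded.

The KKT conditions are $X\succeq0$, $S\succeq0$, $\langle X,S\rangle=0$ and $S\in\partial F(X)$. We measure their violation by
$$\eta(X,S)=\|X-\Pi(X-S)\|+\|X-\operatorname{prox}_F(X+S)\|.\tag{1}$$
The following assumption is in force throughout.

**Assumption 1.**

(a) Every $\operatorname{dom}\psi_w$ contains $0$, and at least one contains a positive number.

(b) Some $\psi_w$ is not affine on $\mathbb R$, and $\mathbb E\lim_{x\to+\infty}\psi_w(x)/x\in(0,+\infty]$.

(c) The problem $\min\{\mathbb E\psi_w(x_w)\mid x\in\mathbb R^\Omega,\ \mathbb Ex_w\ge0\}$ has no minimizer with $\operatorname{Var}x_w\le4$.

Parts (a) and (b) act as primal and dual Slater conditions, and part (c) makes the semidefinite constraint active. The problems $\theta$ and $\theta_+$ of $G(n,p)$ satisfy all three (Section 5).

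Yang, Sun and Toh [1] developed SDPNAL+ from the Newton-CG method of [2], with the method ADMM+ of [3] as a first stage. They found that nonnegative constraints often bring degeneracy, and argued that second order steps are needed to overcome the slow final phase of first order methods. One family in their tables behaves differently. On $\theta_+$ problems of edge density about $0.1$ with $n=200,300,400,500$, the first stage alone finishes in $304$, $316$, $316$ and $354$ iterations. At density about $0.3$ the counts are $179$, $178$ and $157$.

Existing theory does not explain such counts. Linear convergence of first order methods is known under calmness [4] or strict complementarity [5, 6, 7], with constants that depend on the instance. Long slow phases can occur [8]. Generic nondegeneracy [9] does not apply to coordinate constraints and gives no constants. The difficulty is that the solution depends on the random constraints, and the complementary eigenvalues accumulate at zero as $n$ grows.

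The closest work in technique is that of Potechin and Xu [10], who proved $\theta(G(n,1/2))=(1+o(1))\sqrt n$. They build a certificate iteratively from graph matrices and relate concatenation of graphs to Chebyshev polynomials. We use both ideas. The analogous Gaussian calculus for diagrams appears in [11], and rough norm bounds for graph matrices appear in [12]. Our optimal method has the form of orthogonal or vector approximate message passing [13, 14]. Our lower bound is in the spirit of [15], which concerns estimation error.

Section 2 constructs a Hilbert space in which the iterates of the algorithms have limits. Section 3 proves an error bound there, by an uncertainty principle between spectral and entrywise supports. Section 4 derives the main results, and Section 5 applies them to examples.

There are three main results.

- **Theorem 4.1.** ADMM converges linearly from a cold start, with constants independent of $n$.
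- **Theorem 4.2.** There is an explicit $\gamma<1$, positive in the SDP+ case. When $\gamma>0$, the best rate per round in the class of methods defined in Section 4.2 is exactly $\sqrt\gamma$. One projection per round attains it, so Newton-CG steps in this class cannot improve it.
- **Theorem 4.3.** In the SDP+ case, primal and dual nondegeneracy hold uniformly at late ADMM iterates, outside $o(n^2)$ directions.

In each result $n$ tends to infinity first. We do not treat accuracies that are polynomially small in $n$. We bound the residual (1), and make no claim about the distance to an exact solution at finite $n$. Structured problems such as the assignment relaxations in [1] lie outside the model.

## 2 A Limit Space for Spectral and Entrywise Operations

### 2.1 Networks and Their Products

Fix an orthonormal basis of the centered functions on $\Omega$. A *network* is a finite connected simple graph with an ordered pair of distinct terminals and a basis function $\chi_e$ on each edge $e$. Its transpose is obtained by exchanging the terminals. Let $\langle\mathsf a,\mathsf b\rangle$ be the number of isomorphisms between two networks that preserve terminals and labels. This defines an inner product on linear combinations of isomorphism classes.

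The series composition $\mathsf a\mathsf b$ glues the second terminal of $\mathsf a$ to the first terminal of $\mathsf b$. The parallel composition $\mathsf a\parallel\mathsf b$ glues corresponding terminals. A *block* is a single edge or a 2-connected network. A *chain* is a series composition of at least two blocks.

The terminals of a chain are nonadjacent, and deleting them leaves a nonempty connected graph. A parallel composition of at least two chains, or of one edge and any number of chains, is a block.

For a network $\mathsf a$ with $v$ vertices, define a matrix with zero diagonal by
$$R_n(\mathsf a)_{ij}=n^{-(v-1)/2}\sum_\iota\prod_e\chi_e(w_{\iota(e)}).$$
The sum is over injections $\iota$ of the vertices into $[n]$ that send the terminals to $i,j$. Put $m(\mathsf a)=\sqrt n\,R_n(\mathsf a)_{ij}$ for $i\ne j$, suppressing the indices. An empty series composition has $R_n=I$, and an empty parallel composition has $m=1$.

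We write $A\prec n^{-a}$ if, for each $\varepsilon>0$, w.h.p. $|A|\le n^{-a+\varepsilon}$, simultaneously for all $i\ne j$ when indices are present.

**Lemma 2.1.**

(a) For blocks $\mathsf a_1,\dots,\mathsf a_k,\mathsf b$ with $k\ge1$,
$$\big\|R_n(\mathsf a_1\cdots\mathsf a_k)R_n(\mathsf b)-R_n(\mathsf a_1\cdots\mathsf a_k\mathsf b)-\langle\mathsf a_k,\mathsf b^T\rangle R_n(\mathsf a_1\cdots\mathsf a_{k-1})\big\|\prec n^{-1/2}.$$

(b) Let $\mathsf a_1,\dots,\mathsf a_k,\mathsf b$ be chains. Put $\mathsf a=\mathsf a_1\parallel\dots\parallel\mathsf a_k$, and let $\mathsf a^{(l)}$ omit $\mathsf a_l$. Then
$$m(\mathsf a)m(\mathsf b)-m(\mathsf a\parallel\mathsf b)-\sum_l\langle\mathsf a_l,\mathsf b\rangle m(\mathsf a^{(l)})\prec n^{-1/2}.$$

(c) Every network satisfies $m(\mathsf a)\prec1$, $\;n^{-2}\sum_{i\ne j}m(\mathsf a)\prec n^{-1}$ and $\|R_n(\mathsf a)\|_{\rm op}\prec1$.

*Proof.* Consider a loopless multigraph with centered edge labels, in which some vertices, the roots, have prescribed distinct images. Let $T$ be the sum of the edge products over all injective extensions. Call a nonroot vertex *free* if it meets no edge of multiplicity one. If there are $v$ nonroot vertices, of which $v_0$ are free, then for each even $L$,
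$$(\mathbb ET^L)^{1/L}=O(n^{(v+v_0)/2}).\tag{2}$$
Indeed, in a nonzero term of $\mathbb ET^L$, the image of each nonroot vertex that is not free occurs in at least two factors. Markov's inequality converts (2) into bounds of type $\prec$. With two roots, and with none, it gives the first two claims in (c).

A product of two entries is a sum over the ways to identify vertices of one network with vertices of the other. In the glued multigraph, free vertices and all their neighbors are identified vertices.

For (b), let $Z$ be the set of identified nonterminal vertices that are not free. By (2), the corresponding term has order $n^{-|Z|/2}$. If $Z$ is empty, the connectedness of chain interiors leaves two cases. Either no interior vertices are identified, or $\mathsf b$ is identified with some $\mathsf a_l$ by a graph isomorphism.

In the second case, split the product of labels on each doubled edge into its mean and a centered function. Any centered factor makes a free vertex nonfree and gains $n^{-1/2}$. The products of means, summed over isomorphisms, give $\langle\mathsf a_l,\mathsf b\rangle(1+O(1/n))\,m(\mathsf a^{(l)})$. This proves (b).

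For (a), take the two outer terminals as roots. Let $Z$ consist of all identified vertices that are not free, including identified roots. By (2), a term has order $n^{-|Z|/2}$ off the diagonal and $n^{-(|Z|-1)/2}$ on it. So terms with $|Z|\ge2$ have norm $\prec n^{-1/2}$.

Suppose $|Z|\le1$. If there is no free vertex, only the junction is identified, and we get the series composition. Otherwise, since $\mathsf b-Z$ is connected, all its vertices are free, and $Z$ is the second terminal of $\mathsf b$. All edges of $\mathsf b$ are then doubled. Its copy in the first network is a block containing the junction, so it lies in $\mathsf a_k$.

Since $\mathsf a_k-Z$ is connected, this copy is all of $\mathsf a_k$. The first terminal of $\mathsf a_k$ is a root or meets an undoubled edge, so it is the vertex in $Z$. Thus $\mathsf b^T$ is identified with $\mathsf a_k$. Splitting the doubled labels as before proves (a).

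Finally, let $\mathsf a$ have $v$ vertices and put $R=R_n(\mathsf a)$. Expand $\mathbb E\operatorname{tr}(RR^T)^{L/2}$ over closed sequences of $L$ copies of $\mathsf a$ starting at an index $i_0$. Call a vertex of a copy *early* if it is $i_0$ or occurs in an earlier copy. Define *late* in the same way with later copies.

In a nonzero term, each edge has two early ends or two late ends. The entry vertex of each copy is early and its exit vertex is late. By connectedness, some vertex of the copy is both. Each copy therefore accounts for at most $v-1$ first or last occurrences of indices other than $i_0$. So there are at most $1+L(v-1)/2$ distinct indices, and the expectation is $O(n)$. As $L$ is arbitrary, the operator norm bound follows. ∎

The lemma consists of countably many estimates. Hence there are sets of instances, with probability tending to one, on which each estimate holds for all large $n$. We call these instances *typical*. We shall argue deterministically along arbitrary sequences of typical instances with $n\to\infty$.

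### 2.2 Two Descriptions of One Hilbert Space

Starting from $\mathcal G_0^\circ=\{0\}$, define increasing spaces of linear combinations of networks as follows.

- $\mathcal B_k^\circ$ is spanned by the parallel compositions of $\zeta_1,\dots,\zeta_l\in\mathcal G_k^\circ$, either with one labeled edge ($l\ge0$) or with no edge ($l\ge2$).
- $\mathcal G_{k+1}^\circ$ is spanned by the elements $\xi_1\cdots\xi_l+\xi_l\cdots\xi_1$ with $l\ge2$ and $\xi_i\in\mathcal B_k^\circ$.

All these elements are invariant under transposition. Let $\mathcal B_k,\mathcal G_k$ be the completions. Let $\mathcal B^\circ,\mathcal G^\circ$ be the unions of the uncompleted spaces, and let $\mathcal B,\mathcal G$ be their completions. Blocks are orthogonal to chains. Adjoining two orthonormal symbols $I$ and $\mathbf 1$, we put
$$\mathbf H=\mathbb RI\oplus\mathbb R\mathbf 1\oplus\mathcal B\oplus\mathcal G,\qquad\mathbf H_k=\mathbb RI\oplus\mathbb R\mathbf 1\oplus\mathcal B_k\oplus\mathcal G_k.$$
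The map $R_n$ extends linearly to the dense subspace $\mathbf H^\circ$ spanned by $I,\mathbf 1,\mathcal B^\circ,\mathcal G^\circ$. For $Y\in\mathbf H$, write
$$Y^{\rm sp}=Y-\langle Y,\mathbf 1\rangle\mathbf 1,\qquad Y^{\rm en}=Y-\langle Y,I\rangle I.$$

*The spectral description.* An isomorphism of chains acts block by block, so series composition is a tensor product. We use Voiculescu's construction [16]. The complexified full Fock space over $\mathcal B$ is $L^2(\mathcal M)$, where $\mathcal M$ is a von Neumann algebra with a tracial state $\operatorname{Tr}$. It is generated by self-adjoint elements $\xi\in\mathcal B$ satisfying
$$(\xi_1\otimes\dots\otimes\xi_l)\,\xi=\xi_1\otimes\dots\otimes\xi_l\otimes\xi+\langle\xi_l,\xi\rangle\,\xi_1\otimes\dots\otimes\xi_{l-1}.$$
This is the rule in Lemma 2.1(a). The space $\mathbb RI\oplus\mathcal B_k\oplus\mathcal G_{k+1}$ is the $L^2$ closure of the self-adjoint real polynomials in elements of $\mathcal B_k$. In particular, each $Y^{\rm sp}$ is a self-adjoint element of $L^2(\mathcal M)$.

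A unit vector $s\in\mathcal B$ has the semicircle law on $[-2,2]$ and operator norm $2$. If $U_j$ are the orthonormal polynomials of this law, then
$$U_j(s)=s^{\otimes j},\qquad U_i(s)\,\xi\,U_j(s)=s^{\otimes i}\otimes\xi\otimes s^{\otimes j}\quad(\xi\in\mathcal B,\ \xi\perp s).\tag{3}$$

*The entrywise description.* An isomorphism of parallel compositions permutes the chains, so their inner products are permanents. We use the Wiener chaos decomposition [17]. Regard $\mathcal G$ as a centered Gaussian family, independent of $w$, whose covariance is the inner product. Then
$$\mathbb R\mathbf 1\oplus\mathcal B_k\oplus\mathcal G_k=L^2(w,\mathcal G_k).$$
Here $\mathbf 1$ is the constant one, and $\chi\parallel\zeta_1\parallel\dots\parallel\zeta_l$ is $\chi(w)$ times the Wick product of the $\zeta_i$. Lemma 2.1(b) is the multiplication rule for Wick products. In particular, each $Y^{\rm en}$ is an ordinary random variable.

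### 2.3 Limits of Algorithms

We consider four operations on matrices.

- **(L)** A linear combination.
- **(E)** For Lipschitz $\phi(\cdot,w)$ and $\phi_0$, the matrix with off-diagonal entries $n^{-1/2}\phi(\sqrt nY^1_{ij},\dots,\sqrt nY^l_{ij},w_{ij})$ and diagonal entries $\phi_0(Y^1_{ii},\dots,Y^l_{ii})$.
- **(S)** A spectral function $\phi(Y)$, where $\phi$ is Lipschitz and $\phi_\infty(a)=\lim_{c\to+\infty}\phi(ca)/c$ exists for all $a$.
- **(N)** The Jacobian product used in [1, 2]. For $M=Q\operatorname{Diag}(\lambda)Q^T$ it is
$$\mathcal W_MY=Q\big([\omega(\lambda_i,\lambda_j)]\circ Q^TYQ\big)Q^T,\qquad\omega(a,b)=\frac{a_++b_+}{|a|+|b|},\quad\omega(0,0)=0.$$

Their counterparts on $\mathbf H$ are as follows. For (E), take $\phi_0(\langle Y^1,I\rangle,\dots)I+\phi((Y^1)^{\rm en},\dots,w)$. For (S), take $\phi(Y^{\rm sp})+\phi_\infty(\langle Y,\mathbf 1\rangle)\mathbf 1$. For (N), apply to $Y^{\rm sp}$ the function $\omega$ of left and right multiplication by $M^{\rm sp}$, and add $\langle Y,\mathbf 1\rangle\mathbf 1$ if $\langle M,\mathbf 1\rangle>0$.

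Write $Y_n\rightsquigarrow Y$ if, for each $\varepsilon>0$, some $Y'\in\mathbf H^\circ$ satisfies $\|Y-Y'\|<\varepsilon$ and $\limsup\|Y_n-R_nY'\|<\varepsilon$.

**Proposition 2.2.** Along typical instances, inner products converge under $\rightsquigarrow$. The relation $\rightsquigarrow$ is preserved by (L) with convergent coefficients, by (E) and by (S). It is preserved by (N) if the law of $M^{\rm sp}$ has no atom at zero, and either $\langle M,\mathbf 1\rangle\ne0$ or $\langle Y,\mathbf 1\rangle=0$.

Moreover, (E) preserves $\mathbf H_k$. The operation (S), and (N) under the above conditions, preserve $\mathbf H_k+\mathcal G_{k+1}$.

*Proof.* Take orthonormal $\zeta_1,\dots,\zeta_l\in\mathcal G^\circ$ and a polynomial $\pi$ with coefficients depending on $w$. Lemma 2.1(b),(c) and induction give
$$\pi(m(\zeta_1),\dots,m(\zeta_l),w_{ij})-m(\pi(\zeta,w))\prec n^{-1/2}.$$
By Lemma 2.1(c), the average of the first term over $i\ne j$ tends to $\mathbb E\pi(\zeta,w)$. Applied to squares, this gives $\|R_nY\|\to\|Y\|$ on $\mathbf H^\circ$. The claims on inner products and on (L) follow.

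By the method of moments, the averages of all continuous functions of polynomial growth converge too. Polynomials are dense in Gaussian $L^2$. This proves the claim for (E) on $\mathbf H^\circ$, and Lipschitz continuity extends it to $\mathbf H$.

Lipschitz spectral functions are Lipschitz in the Frobenius norm and in $L^2(\mathcal M)$. So for (S) we may take $Y=a\mathbf 1+\pi(\xi_1,\dots,\xi_l)$, with $\xi_i\in\mathcal B^\circ$ and $\pi$ a self-adjoint real polynomial. Put $B_n=\pi(R_n\xi_1,\dots,R_n\xi_l)$.

Lemma 2.1(a),(c) give $\|B_n\|_{\rm op}=o(\sqrt n)$ and $B_n^j\rightsquigarrow(Y^{\rm sp})^j$ for every $j$. Thus the spectral moments converge to those of a compactly supported law. Polynomial approximation gives $\phi(B_n)\rightsquigarrow\phi(Y^{\rm sp})$.

Let $e$ be the vector of ones. Compressing $B_n$ to $e^\perp$ changes it by $o(1)$ in norm. After this compression, adding $a\,ee^T/\sqrt n$ changes the spectral function by $(\phi(a\sqrt n)-\phi(0))ee^T/n$. This proves the claim for (S). It also shows that $M_n\rightsquigarrow M$ implies weak convergence of the empirical spectral law to the law of $M^{\rm sp}$.

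For (N), first let $Y\perp\mathbf 1$. As $\mathcal W_{M_n}$ is a contraction, spectral truncation lets us assume that $\|Y_n\|_{\rm op}$ is bounded. Put $K=\{a:\varepsilon\le|a|\le1/\varepsilon\}$. A partition of unity gives a symmetric kernel
$$\omega'(a,b)=\sum_{i,j}c_{ij}\phi_i(a)\phi_j(b)\in[0,1]$$
within $\varepsilon$ of $\omega$ on $K^2$, where the finitely many $\phi_i$ are Lipschitz and compactly supported.

Replacing $\omega$ by $\omega'$ costs at most $\varepsilon\|Y_n\|+2\|Y_n\|_{\rm op}\sqrt{\nu_n}$, where $\nu_n$ is the fraction of eigenvalues of $M_n$ outside $K$. The same bound holds in $\mathcal M$. It tends to zero as $n\to\infty$ and then $\varepsilon\to0$, since there is no atom at zero.

The operator given by $\omega'$ is a combination of terms $AYB+BYA$, where $A$ and $B$ are among the $\phi_i(M)$. By polarization, such terms are built from linear combinations and squares of matrices with bounded operator norm. Hence (S) applies.

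It remains to treat $Y=\mathbf 1$ when $a=\langle M,\mathbf 1\rangle\ne0$. Here $\|M_n-a\,ee^T/\sqrt n\|_{\rm op}=o(\sqrt n)$. So $e/\sqrt n$ is within $o(1)$ of the positive or negative spectral subspace of $M_n$, according to the sign of $a$. This gives the stated limit.

The invariance claims follow from Section 2.2 and the same approximations. ∎

The limit of $\Pi$ is the projection onto the self-dual cone
$$\mathbf K=\{Y\in\mathbf H:\langle Y,\mathbf 1\rangle\ge0,\ Y^{\rm sp}\ge0\}.$$
The limit of $\operatorname{prox}_{\sigma F}$ is the proximal map of $\sigma\mathbf F$, where $\mathbf F(Y)=\mathbb E\psi_w(Y^{\rm en})$ on $\{\langle Y,I\rangle=1\}$ and $\mathbf F=+\infty$ elsewhere. We keep the symbols $\Pi$ and $\eta$ on $\mathbf H$. By Proposition 2.2, $\eta$ converges under $\rightsquigarrow$.

## 3 An Error Bound for the Limit Problem

### 3.1 The KKT Point

Let $s,s'$ be independent semicircular scalar variables. For $t\in(-2,2)$, write
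$$(s-t)_+=\mathbb E(s-t)_++\delta s+\rho\,q(s),\qquad r=\mathbb P(s>t),\qquad\Sigma=\omega(s-t,s'-t),$$
where $\rho>0$ and $q$ has norm one and is orthogonal to $1$ and $s$. The kernel $\Sigma$ is the divided difference of $(s-t)_+$. The divided difference of $U_j$ is $\sum_{i<j}U_i(s)U_{j-1-i}(s')$. Writing $q=\sum_{j\ge2}q_jU_j$, we obtain
$$\mathbb E\Sigma=\delta,\qquad\sum_jjq_j^2=\operatorname{Var}\Sigma/\rho^2.\tag{4}$$
The kernel equals one when $s,s'>t$, equals zero when $s,s'<t$, and lies strictly between otherwise. Therefore
$$r^2<\delta,\qquad(1-r)^2<1-\delta,\qquad\operatorname{Var}\Sigma<\delta(1-\delta).\tag{5}$$
These strict inequalities come from the off-diagonal block of the Jacobian of $\Pi$. They are the source of all the linear rates below.

**Proposition 3.1.** There are $t\in(-2,2)$, numbers $\alpha,\beta,\lambda>0$ and $\mu,\mu'\ge0$ with $\mu\mu'=0$, and unit vectors $s\in\mathcal B$, $g\in\mathcal G$ such that
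$$\begin{aligned}X^*&=I+\mu\mathbf 1+\alpha(\delta s+\rho g)=\mu\mathbf 1+\alpha(s-t)_+,\\S^*&=\lambda I+\mu'\mathbf 1+\beta(\rho g-(1-\delta)s)=\mu'\mathbf 1+\beta(t-s)_+\end{aligned}\tag{6}$$
is a KKT pair in $\mathbf H$. We have $g=q(s)$ in the spectral description, and $s=h(g,w)$ in the entrywise description, where $h$ is Lipschitz in $g$.

Put $\sigma_0=\alpha\delta/(\beta(1-\delta))$. The derivative $D$ of $\operatorname{prox}_{\sigma_0\psi_w}$ at $(X^*+\sigma_0S^*)^{\rm en}$ exists almost surely and is a function of $(g,w)$. It satisfies $\mathbb ED=1-\delta$, and
$$\gamma:=\frac{\operatorname{Var}\Sigma\cdot\operatorname{Var}D}{\delta^2(1-\delta)^2}<1.\tag{7}$$

*Proof.* Until Step 3, $s$ is a scalar semicircular variable and $g$ is a standard Gaussian variable independent of $w$.

*Step 1: a reduced problem.* Let $\mathcal L$ be the set of $(d,a,b)\in\mathbb R^3$ for which there is a function
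$$f(s)=d+as+f^\perp(s)\ge0,\qquad f^\perp\perp1,s,\qquad\|f^\perp\|\le b.$$
This set is invariant under $a\mapsto-a$, and its elements satisfy $|a|\le2d$.

We claim that $\mathcal L$ is self-dual. Two of its elements satisfy $dd'+aa'+bb'\ge\langle f,f'\rangle\ge0$. Conversely, let $(d,a,b)\in\mathcal L^*$. Testing against $(0,0,1)$ gives $b\ge0$. The set $\{d+as+f^\perp:\|f^\perp\|\le b\}$ is convex and weakly compact. If it missed the nonnegative functions, strict separation would produce an element of $\mathcal L$ having negative inner product with $(d,a,b)$. So $(d,a,b)\in\mathcal L$.

For $x\in L^2(g,w)$, put $x^\perp=x-\mathbb Ex-(\mathbb Exg)g$, and define
$$\mathcal C=\{(d,x):\mathbb Ex\ge0,\ (d,\|x^\perp\|,\mathbb Exg)\in\mathcal L\}.$$
Minimizing an inner product over the direction of $x^\perp$ shows that $\mathcal C$ is also self-dual. Its interior contains every pair with $\mathbb Ex>0$, $\mathbb Exg>0$ and $2\|x^\perp\|<d$.

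Consider the function $\mathbb E\psi_w(x)$ restricted to $d=1$, with conjugate $\lambda+\mathbb E\psi_w^*(z)$. By Assumption 1(a), its domain meets $\operatorname{int}\mathcal C$: take $x=\varepsilon1_{\{w=w_0,\,g>0\}}$ for suitable $w_0$ and small $\varepsilon$.

The domain of the conjugate also meets $\operatorname{int}\mathcal C$. By Assumption 1(b), there are $z_w\in\operatorname{dom}\psi_w^*$ with positive mean, and one of these domains is a nondegenerate interval. Replace that $z_w$ by a nearby increasing two-valued function of $g$, and take $\lambda$ large.

Fenchel duality, applied in both directions, now gives $(1,x),(\lambda,z)\in\mathcal C$ with
$$z\in\partial\psi_w(x)\ \text{a.s.},\qquad\lambda+\mathbb Exz=0.$$

*Step 2: the form of the solution.* Put $a=\|x^\perp\|$, $b=\mathbb Exg$, $a'=\|z^\perp\|$ and $b'=\mathbb Ezg$. Let $f,f'$ be functions for $(1,a,b)$ and $(\lambda,-a',b')$ as in the definition of $\mathcal L$. Then
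$$0=\mathbb Ex\,\mathbb Ez+\big(\langle x^\perp,z^\perp\rangle+aa'\big)+\big(bb'-\langle f^\perp,f'^\perp\rangle\big)+\langle f,f'\rangle.$$
All four terms are nonnegative, so all vanish.

Suppose $\lambda=0$. Then $f'=0$, $z=\mathbb Ez+b'g$ and $bb'=0$.

- If $b'>0$, then $x$ is nondecreasing in $g$, and $b=0$ makes it independent of $g$. Each $\psi_w$ then has a point with subdifferential $\mathbb R$, so its domain is a point. This contradicts Assumption 1(a).
- If $b'=0$, then $x_w=\mathbb E[x\mid w]$ solves the problem in Assumption 1(c), with the constant $z$ as multiplier. Its variance is at most $a^2\le4$, again a contradiction.

Thus $\lambda>0$, and $f,f'$ are nonzero with $ff'=0$. Neither can be affine. Equality in the Cauchy–Schwarz inequality shows that $f^\perp/b=f'^\perp/b'$ and that this function has norm one. So $f/b-f'/b'$ is affine, nondecreasing, and takes both signs. It follows that, for some $t\in(-2,2)$ and $\alpha,\beta>0$,
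$$f=\alpha(s-t)_+,\qquad f'=\beta(t-s)_+,\qquad(a,b)=\alpha(\delta,\rho),\qquad(a',b')=\beta(1-\delta,\rho).$$
Also $h:=x^\perp/a=-z^\perp/a'$. With $\mu=\mathbb Ex$ and $\mu'=\mathbb Ez$, we have
$$x=\mu+\alpha(\delta h+\rho g),\qquad z=\mu'+\beta(\rho g-(1-\delta)h).\tag{8}$$
The function $h$ cancels in $x+\sigma_0z$, and hence
$$x=\operatorname{prox}_{\sigma_0\psi_w}\Big(\mu+\sigma_0\mu'+\frac{\alpha\rho}{1-\delta}\,g\Big).\tag{9}$$
So $h$ is Lipschitz and $D\in[0,1]$ exists almost surely. Gaussian integration by parts in $\mathbb Exg=\alpha\rho$ gives $\mathbb ED=1-\delta$. Thus $\operatorname{Var}D\le\delta(1-\delta)$, and (5) yields (7). Differentiating (8) and (9) gives
$$\mathbb E(\partial_gh)^2=\frac{\rho^2\operatorname{Var}D}{\delta^2(1-\delta)^2}.\tag{10}$$

*Step 3: lifting to $\mathbf H$.* Expand $h=\sum_jh_j(w)H_j(g)$ in orthonormal Hermite polynomials, and put
$$\Psi_1(u)=\sum_jq_j^2u^j,\qquad\Psi_2(u)=\sum_j(\mathbb Eh_j^2)u^j.$$
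Both equal one at $u=1$. By (4) and (10), $\Psi_1'(1)\Psi_2'(1)=\gamma$.

The map $\xi\mapsto q(\xi)$ sends the unit sphere of $\mathcal B$ to that of $\mathcal G$, and transforms inner products by $\Psi_1$. The map $\zeta\mapsto h(\zeta,w)$ goes in the opposite direction and transforms them by $\Psi_2$. Since $1-u^j\le j(1-u)$ on $[-1,1]$, the composition of these maps has Lipschitz constant at most $\sqrt\gamma$.

Assumption 1 forces $|\Omega|\ge2$, so the spheres are nonempty. The contraction principle gives unit vectors with $g=q(s)$ and $s=h(g,w)$. The second expressions in (6) show complementarity in $\mathbf K$. The first expressions, together with (8), show that $S^*\in\partial\mathbf F(X^*)$. ∎

### 3.2 An Uncertainty Principle and the Error Bound

Put $\mathbf H_*=\operatorname{span}\{I,\mathbf 1,s,g\}$. The next lemma says that, outside this four-dimensional space, an element cannot have both small spectral support and small entrywise support.

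**Lemma 3.2.** Let $P$ be a spectral projection of $s$, and let $\Lambda$ be an event determined by $(g,w)$. Put $c=((\operatorname{Tr}P)^2+\mathbb P(\Lambda))^{1/2}$. Every $Y\in\mathbf H$ satisfies
$$(1-c)\operatorname{dist}(Y,\mathbf H_*)\le4\|Y^{\rm sp}(I-P)\|_{L^1(\mathcal M)}+2\|Y^{\rm en}1_{\Lambda^c}\|_{L^{4/3}}.$$

*Proof.* Call the two norms on the right $e_1$ and $e_2$. Write the component of $Y$ orthogonal to $\mathbf H_*$ as $Y'=\xi+\zeta$, with $\xi\in\mathcal B\ominus s$ and $\zeta\in\mathcal G\ominus g$.

By (3), $P\xi P$ has norm $(\operatorname{Tr}P)\|\xi\|$ and is orthogonal to all functions of $s$. These include $I$, $s$ and $g$. Using $\|\xi\|_{\rm op}=2\|\xi\|$, we get
$$\|\xi\|^2=\langle Y',P\xi P\rangle+\langle Y^{\rm sp}-PY^{\rm sp}P,\xi\rangle\le\big((\operatorname{Tr}P)\|Y'\|+4e_1\big)\|\xi\|.$$
The Gaussian variable $\zeta$ is independent of $(g,w)$. So $1_\Lambda\zeta$ has norm $\mathbb P(\Lambda)^{1/2}\|\zeta\|$ and is orthogonal to all functions of $(g,w)$. These include $\mathbf 1$, $g$ and $s$. Using $\|\zeta\|_{L^4}\le2\|\zeta\|$, we get
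$$\|\zeta\|^2=\langle Y',1_\Lambda\zeta\rangle+\langle Y^{\rm en}1_{\Lambda^c},\zeta\rangle\le\big(\mathbb P(\Lambda)^{1/2}\|Y'\|+2e_2\big)\|\zeta\|.$$
Together these give $\|Y'\|\le c\|Y'\|+4e_1+2e_2$. ∎

**Theorem 3.3.** There is $\kappa<\infty$ such that, for all $X,S\in\mathbf H$,
$$\min\{1,\|(X,S)-(X^*,S^*)\|\}\le\kappa\,\eta(X,S).$$

*Proof.* The first term of (1) is comparable to the distance from $(X,S)$ to the complementary pairs in $\mathbf K\times\mathbf K$. The second is comparable to its distance to the graph of $\partial\mathbf F$.

*Step 1: normalized errors.* Suppose the bound fails in every neighborhood of $(X^*,S^*)$. Then there are complementary pairs $(X_j,S_j)$ at distances $\varepsilon_j\downarrow0$ from it, and pairs $(X_j',S_j')$ in the graph of $\partial\mathbf F$ within $o(\varepsilon_j)$ of them. Put
$$(A_j,B_j)=(X_j-X^*,\,S_j-S^*)/\varepsilon_j,$$
and define $(A_j',B_j')$ in the same way. Monotonicity gives $\langle A_j,B_j\rangle\le0\le\langle A_j',B_j'\rangle$, so both products tend to zero. In particular,
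$$\langle X_j,S^*\rangle+\langle X^*,S_j\rangle=o(\varepsilon_j^2),\tag{11}$$
and both terms are nonnegative.

*Step 2: spectral supports.* Let $P=1_{\{s>t\}}$, and let $Q=1_{\{s<t-a\}}$ for fixed $a>0$. By (11), $\operatorname{Tr}(QX_j^{\rm sp}Q)=o(\varepsilon_j^2)$. Since $(X^*)^{\rm sp}Q=0$, Hölder's inequality gives
$$\varepsilon_j\|A_j^{\rm sp}Q\|_{L^1}\le(\operatorname{Tr}X_j^{\rm sp})^{1/2}(\operatorname{Tr}QX_j^{\rm sp}Q)^{1/2}=o(\varepsilon_j).$$
Also $\|A_j^{\rm sp}(I-P-Q)\|_{L^1}\le(\operatorname{Tr}(I-P-Q))^{1/2}$, which tends to zero with $a$. Hence $A_j^{\rm sp}(I-P)\to0$ in $L^1$. In the same way, $B_j^{\rm sp}P\to0$ in $L^1$.

*Step 3: entrywise supports.* Let $a_j=(A_j')^{\rm en}$, $b_j=(B_j')^{\rm en}$ and $v_j=a_j+\sigma_0b_j$. Then $a_j=D_jv_j$, where $D_j\in[0,1]$ is a secant slope of $\operatorname{prox}_{\sigma_0\psi_w}$. We set $D_j=D$ where $v_j=0$. Since $\varepsilon_jv_j\to0$, we have $D_j\to D$ in probability.

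The trace constraint gives $\langle A_j',I\rangle=0$, so
$$\mathbb ED_j(1-D_j)v_j^2=\sigma_0\langle A_j',B_j'\rangle\to0.$$
It follows that $a_j1_{\{D<1\}}$ and $b_j1_{\{D>0\}}$ tend to zero in probability. They are bounded in $L^2$, so they tend to zero in $L^{4/3}$.

*Step 4: a contradiction.* We have $\mathbb P(D=1)\le1-\delta$ and $\mathbb P(D=0)\le\delta$. Apply Lemma 3.2 to $A_j$ with $P$ and $\{D=1\}$, and to $B_j$ with $I-P$ and $\{D=0\}$. By (5), $c<1$ in both cases. So a subsequence of $(A_j,B_j)$ converges in norm to a unit vector $(A,B)\in\mathbf H_*\times\mathbf H_*$.

The functions $I,s,g$ span the same space as $I,(s-t)_+,(t-s)_+$. Step 2 therefore gives
$$A=c_1(s-t)_++c_2\mathbf 1,\qquad B=c_3S^*+c_4\mathbf 1.$$
From $\langle A,I\rangle=0$ we get $c_1=0$. Since $A^{\rm en}$ vanishes on $\{D<1\}$, which has positive probability, $c_2=0$. Thus $B\ne0$.

As $B^{\rm en}$ vanishes on $\{D>0\}$, we have $c_3\ne0$, and $z=z_0:=-c_4/c_3$ on that event. For each $w$, the locally Lipschitz function $g\mapsto\psi_w(x)-z_0x$ then has derivative $(z-z_0)\partial_gx=0$ almost everywhere. By (9), $x$ ranges over $\operatorname{dom}\partial\psi_w$. So $\psi_w$ is affine with slope $z_0$ on its domain.

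This domain contains zero, so the subgradient inequality gives $(z-z_0)x\ge0$. Hence
$$\langle B,X^*\rangle/c_3=\lambda+\mathbb E(z-z_0)x>0.$$
But (11) gives $\langle B,X^*\rangle=0$. This contradiction proves the bound near $(X^*,S^*)$.

*Step 5: the global bound.* The map $N=(2\Pi-\mathrm{id})\circ(2\operatorname{prox}_{\mathbf F}-\mathrm{id})$ is nonexpansive and fixes $V^*=X^*+S^*$. The pair $\mathbf u(V)=(\operatorname{prox}_{\mathbf F}V,\,V-\operatorname{prox}_{\mathbf F}V)$ has residual $\|V-NV\|/2$. Its distance from $(X^*,S^*)$ is comparable to $\|V-V^*\|$. So there are $\varepsilon,\kappa_0>0$ such that
$$\|V-V^*\|\le\kappa_0\|V-NV\|\quad\text{whenever }\|V-V^*\|\le\varepsilon.$$
Now let $d=\|V-V^*\|>\varepsilon$ and $b=\|V-NV\|\le2d$. Put $a=\varepsilon/d$ and $V'=(1-a)V^*+aV$. Then
$$\begin{aligned}\|NV'-V'\|^2&=(1-a)\|NV'-V^*\|^2+a\|NV'-V\|^2-a(1-a)d^2\\&\le(1-a)a^2d^2+a((1-a)d+b)^2-a(1-a)d^2\le4\varepsilon b.\end{aligned}$$
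The local bound at $V'$ yields $b\ge\varepsilon/(4\kappa_0^2)$. This proves the theorem for the pairs $\mathbf u(V)$. It extends to all pairs, because $\eta$ is Lipschitz and $\|(X,S)-\mathbf u(X+S)\|\le\sqrt2\,\eta(X,S)$. ∎

**Remark 3.1.** The passage to $\mathbf H$ is essential. Suppose $(X,S)$ is a KKT pair of the trace-constrained problem at finite $n$, with $\|S\|=O(1)$. Adding $\sqrt n$ to one diagonal entry of $X$ moves it by distance one, but creates a residual of only $O(n^{-1/4})$. Proposition 2.2 shows that the algorithms below do not produce such directions.

## 4 Dimension-Free Convergence Rates

### 4.1 The Alternating Direction Method of Multipliers

> **Algorithm ADMM.** Fix $\sigma>0$ and $\tau\in(0,(1+\sqrt5)/2)$. Set $X^0=T^0=0$. For $k=0,1,\dots$:
>
> **Step 1.** $S^{k+1}=\Pi(T^k-X^k/\sigma)$.
>
> **Step 2.** $\widehat X^{k+1}=\operatorname{prox}_{\sigma F}(X^k+\sigma S^{k+1})$ and $T^{k+1}=S^{k+1}+(X^k-\widehat X^{k+1})/\sigma$.
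>
> **Step 3.** $X^{k+1}=X^k+\tau\sigma(S^{k+1}-T^{k+1})$.

In the notation of [1], $T=C-\mathcal A^*y-Z$. The matrix $\widetilde X^{k+1}=\Pi(X^k-\sigma T^k)$ is complementary to $S^{k+1}$, and $T^{k+1}\in\partial F(\widehat X^{k+1})$.

**Theorem 4.1.** Under Assumption 1, there are $C<\infty$ and $\vartheta\in(0,1)$ such that, for every fixed $k\ge1$,
$$\eta(X^k,S^k)\le C\vartheta^k\quad\text{w.h.p.}$$
The constants depend only on $\sigma$, $\tau$, the functions $\psi_w$ and the law of $w$.

*Proof.* By Proposition 2.2, it suffices to prove geometric convergence of the same algorithm in $\mathbf H$. We combine the classical energy estimate [18] with Theorem 3.3, following the approach of [4].

Put $G^k=S^k-T^k$ and $\Delta=T^{k+1}-T^k$. Then $\widehat X^{k+1}=X^k+\sigma G^{k+1}$ and $\widetilde X^{k+1}=\widehat X^{k+1}+\sigma\Delta$. Monotonicity gives
$$\langle\widetilde X^{k+1}-X^*,S^{k+1}-S^*\rangle\le0\le\langle\widehat X^{k+1}-X^*,T^{k+1}-S^*\rangle.$$
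For $E_k=\|X^k-X^*\|^2/(\tau\sigma^2)+\|T^k-S^*\|^2$, this implies
$$E_{k+1}-E_k\le-(2-\tau)\|G^{k+1}\|^2-\|\Delta\|^2-2\langle\Delta,G^{k+1}\rangle.$$
For $k\ge1$, monotonicity of $\partial\mathbf F$ at consecutive iterates gives $\langle\Delta,G^{k+1}+(\tau-1)G^k\rangle\ge0$. The range of $\tau$ lets us choose $a\in(0,1)$ with $b:=(1-\tau)^2/a<2-\tau$. Then
$$-2\langle\Delta,G^{k+1}\rangle\le a\|\Delta\|^2+b\|G^k\|^2.$$
So $\Phi_k=E_k+b\|G^k\|^2$ satisfies, for some $c>0$,
$$\Phi_k-\Phi_{k+1}\ge c\,(\|G^{k+1}\|^2+\|\Delta\|^2).$$
In particular, the iterates are bounded. The residual of $(\widehat X^{k+1},T^{k+1})$ is $O(\|G^{k+1}\|+\|\Delta\|)$. Theorem 3.3 therefore gives $\Phi_{k+1}\le C'(\Phi_k-\Phi_{k+1})$. Hence $\Phi_k$ decreases geometrically, and all the iterates converge geometrically to $X^*$ or $S^*$. ∎

### 4.2 The Optimal Rate

A *$k$-round method* is a finite list of operations (L), (E), (S), (N), independent of $n$, that starts from $I,\mathbf 1$ and outputs a pair $(X,S)$. It must obey three rules.

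1. The operations (S) and (N) form at most $k$ groups, separated by operations (E). A group may have any finite length.
2. The coefficients in (L) may depend on the data in any way, but are bounded independently of $n$.
3. Operation (N) is used only at *regular* matrices $M$. This means that $|\langle M,\mathbf 1\rangle|$ is w.h.p. bounded away from zero, and that the fraction of eigenvalues in $[-a,a]$ tends to zero in probability as $n\to\infty$ and then $a\to0$.

An ADMM iteration takes one round. So does a gradient evaluation or a CG product $\mathcal A\mathcal W_M\mathcal A^*d$ in SDPNAL+. Thus Newton-CG methods are covered whenever rules 2 and 3 hold. If Jacobian products are replaced by finite differences with a fixed increment, rule 3 is not needed.

The next method uses the constants and the functions $q,h$ of Proposition 3.1. Each round costs one semidefinite projection and, by (9), one entrywise proximal map.

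> **Algorithm OPT.** Let $\Xi^0$ be the matrix $R_n$ of a single labeled edge. For $k=1,2,\dots$:
>
> **Step 1.** $\Gamma^k=q(\Xi^{k-1})$, as a spectral function.
>
> **Step 2.** $\Xi^k_{ij}=n^{-1/2}h(\sqrt n\,\Gamma^k_{ij},w_{ij})$ for $i\ne j$, and $\Xi^k_{ii}=0$.
>
> **Step 3.** $X^k=I+\mu\mathbf 1+\alpha(\delta\Xi^k+\rho\Gamma^k)$ and $S^k=\lambda I+\mu'\mathbf 1+\beta(\rho\Gamma^k-(1-\delta)\Xi^k)$.

In the SDP+ case, $D$ takes only the values zero and one. Then (7) becomes
$$\gamma=\frac{\operatorname{Var}\Sigma}{\delta(1-\delta)}\in(0,1).\tag{12}$$

**Theorem 4.2.** Suppose Assumption 1 holds and $\gamma>0$.

(a) There is $C<\infty$ such that, for each fixed $k$, Algorithm OPT satisfies $\eta(X^k,S^k)\le C\gamma^{k/2}$ w.h.p.

(b) There are $c_k>0$ with $c_k^{1/k}\to\sqrt\gamma$ such that the output of every $k$-round method satisfies $\eta(X,S)\ge c_k$ w.h.p.

Consequently, the least number of rounds that gives residual at most $\varepsilon$ w.h.p. is
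$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\gamma)}\qquad(\varepsilon\downarrow0).$$

*Proof.* In $\mathbf H$, Steps 1 and 2 iterate the contraction from Proposition 3.1. So the limits of $\Xi^k$ and $\Gamma^k$ are within $O(\gamma^{k/2})$ of $s$ and $g$. Part (a) follows from (6) and Proposition 2.2.

For (b), let $u_k$ and $v_k$ be the squared norms of the projections of $s$ onto $\mathcal B_k$ and of $g$ onto $\mathcal G_k$. The projection of $s^{\otimes j}$ onto $\mathcal G_{k+1}$ is the $j$th tensor power of the projection of $s$ onto $\mathcal B_k$. The projection of $s=h(g,w)$ onto $\mathcal B_k$ is its conditional expectation given $(w,\mathcal G_k)$. Hence
$$v_0=0,\qquad u_k=\Psi_2(v_k),\qquad v_{k+1}=\Psi_1(u_k).$$
The function $\Psi_1\circ\Psi_2$ is convex and strictly increasing on $[0,1]$. It fixes one and has derivative $\gamma$ there. So $v_k<1$, $v_k\to1$ and $(1-v_{k+1})/(1-v_k)\to\gamma$.

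By (6), $\operatorname{dist}(X^*,\mathbf H_k)\ge\alpha\rho\sqrt{1-v_k}$. Theorem 3.3 shows that every pair in $\mathbf H_k\times\mathbf H_k$ has residual at least
$$2c_k:=\kappa^{-1}\min\{1,\alpha\rho\sqrt{1-v_k}\}.$$
Fix a $k$-round method, and shrink the sets of typical instances so that rule 3 holds along them. Suppose its residual is below $c_k$ along some sequence of typical instances. Pass to a subsequence on which all its coefficients converge. By Proposition 2.2, its output has a limit in $\mathbf H_k\times\mathbf H_k$ with residual at most $c_k$. This is a contradiction. ∎

### 4.3 The Semismooth Newton Matrices

Consider the SDP+ case and the $k$th iterate of Algorithm ADMM. Call an off-diagonal entry *active* if $\sqrt n\,\widehat X^k_{ij}$ is an endpoint of $\operatorname{dom}\psi_{w_{ij}}$. Let $\mathcal E$ be the coordinate projection onto the active entries. Put $\mathcal E^\perp=\mathrm{id}-\mathcal E$ and $\mathcal W=\mathcal W_{\widetilde X^k-\sigma S^k}$.

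**Theorem 4.3.** In the SDP+ case, under Assumption 1, let $k=k_n\to\infty$ sufficiently slowly. The following hold in probability.

(a) The ranks of $\widetilde X^k$ and $S^k$ are $(r+o(1))n$ and $(1-r+o(1))n$. The fraction of active entries tends to $\delta$.

(b) The operators $\mathcal W$ and $\mathcal E$ on $\mathcal S^n$ are asymptotically free.

(c) There is $c>0$ such that all but $o(n^2)$ eigenvalues of $\mathcal E\mathcal W\mathcal E$ on $\operatorname{ran}\mathcal E$ lie in $[c,1]$. The same is true of $\mathcal E^\perp(\mathrm{id}-\mathcal W)\mathcal E^\perp$ on $\operatorname{ran}\mathcal E^\perp$.

*Proof.* The proof of Theorem 4.1 and a diagonal argument give $\widetilde X^k,\widehat X^k\rightsquigarrow X^*$ and $S^k,T^k\rightsquigarrow S^*$. The element $(X^*-\sigma S^*)^{\rm sp}$ is a strictly increasing function of $s$ that vanishes at $t$. Its law has no atoms, which gives the ranks.

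An entry is inactive exactly when $\sqrt n(\widehat X^k+\sigma T^k)_{ij}$ lies in an open interval depending on $w_{ij}$. The limit $x+\sigma z$ is strictly increasing in $g$ for each $w$, so it has no atoms. Approximating the indicator by Lipschitz functions shows that the active fraction tends to $\mathbb P(D=0)=\delta$. Together with truncation of entries, it also shows that $Y_n\rightsquigarrow Y$ implies $\mathcal EY_n\rightsquigarrow1_{\{D=0\}}Y^{\rm en}$.

For (b), attach an independent uniform sign to each $w_{ij}$. This enlarges $\mathbf H$ and leaves $s,g$ unchanged. Let $\xi_0$ be the edge labeled by the sign. For any word $\mathcal U$ in $\mathcal W$ and $\mathcal E$, the average of the bounded variable $\langle R_n\xi_0,\mathcal UR_n\xi_0\rangle$ over the signs is the normalized trace of $\mathcal U$, up to $O(1/n)$.

In the limit, a polynomial in $\mathcal W$ is a symmetric kernel of left and right multiplication by $s$. By (3), its expectation at $\xi_0$ is the mean of the kernel. If that mean is zero, it maps $\mathcal B\ominus s$ into $\mathcal G\ominus g$. By independence, multiplication by $1_{\{D=0\}}-\delta$ maps $\mathcal G\ominus g$ into $\mathcal B\ominus s$. The vectors $\xi_0$ and $(1_{\{D=0\}}-\delta)\xi_0$ are orthogonal, and both lie in $\mathcal B\ominus s$.

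It follows that every word sends $\xi_0$ into $\mathcal B\oplus\mathcal G$, so Proposition 2.2 applies at each step. Now take an alternating centered word that contains a polynomial in $\mathcal W$. Move its outer multiplication operators, if any, onto the two copies of $\xi_0$. What remains is the inner product of an element of $\mathcal B$ with one of $\mathcal G$, which is zero. This is freeness.

For (c), the limit law of $\mathcal W$ has mass $(1-r)^2<1-\delta$ at zero. Choose $\varepsilon>0$ such that its mass $a$ on $[0,\varepsilon]$ is below $1-\delta$. The product of two free projections with traces $a,\delta$, where $a+\delta<1$, has norm
$$b=\sqrt{a(1-\delta)}+\sqrt{\delta(1-a)}<1;$$
see [16]. So the limit law of the first compression is supported in $[\varepsilon(1-b^2),1]$. The second compression is treated in the same way, using $r^2<\delta$. Take $c$ below both lower endpoints. ∎

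With orthonormal constraints, and apart from the diagonal constraints, the matrix $\mathcal A\mathcal W\mathcal A^*$ of [1] is a compression of $\mathcal E\mathcal W\mathcal E$. By interlacing, part (c) applies to it as well.

## 5 Examples

### 5.1 Theta and Partition Problems

Fix $p\in(0,1)$, and let $w_{ij}$ be the edge indicators of $G\sim G(n,p)$.

(i) *The Lovász problem.* Let $\psi_1$ be the indicator function of $\{0\}$, and let $\psi_0(x)=-x$. The value of (P) is $-(\theta(G)-1)/\sqrt n$. Parts (a) and (b) of Assumption 1 are immediate, and the problem in part (c) is unbounded.

Here $D=1_{\{w=0\}}$, so $\delta=p$. The optimal rate is given by (12), with $t$ determined by
$$p=\mathbb Es(s-t)_+=\frac1{6\pi}\int_t^2(4-u^2)^{3/2}\,du.$$
For $p=1/2$ we have $t=0$. Write $|s|=\sum_ja_jU_j(s)$. The odd coefficients vanish, and $|a_j|=8/(\pi|(j-1)(j+3)|)$ for even $j$. By (4) and (12), $\gamma=\sum_jja_j^2$. Also $\sum_ja_j^2=1$, and
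$$\sum_j(j+1)a_j^2=\frac8{\pi^2}\sum_{j=0,2,4,\dots}\Big(\frac1{(j-1)^2}-\frac1{(j+3)^2}\Big)=\frac{16}{\pi^2}.$$
The optimal rate is therefore
$$\sqrt\gamma=\sqrt{16/\pi^2-1}\approx0.788.$$

In this case we can also control the objective error. Complementarity gives $\lambda=\mu$, so $\mu'=0$. Averaging (8) over edges and over nonedges, and using $\mathbb Eh=0$, gives $\mu=\alpha/\beta$. Taking traces in (6) gives $\alpha/\beta=1/\lambda$. Hence $\mu=1$. Since $\theta(G(n,1/2))=(1+o(1))\sqrt n$ w.h.p. [10], the ADMM objective $\sqrt n\langle\mathbf 1,X^k\rangle$ has relative error $O(\vartheta^k)$ w.h.p. for each fixed $k$.

(ii) *The Schrijver problem $\theta_+$.* Restrict $\psi_0$ to $[0,\infty)$. Assumption 1 holds for the same reasons, so Theorems 4.1–4.3 apply for every $p$.

Theorem 4.1 also covers the update order $S,y,Z,y,X$ of ADMM+ [3], from a zero start. If nonnegativity is imposed only on the nonedges, then $\mathcal AZ=0$, and that cycle is exactly Algorithm ADMM.

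The redundant nonnegative constraints do not change the limits. After the first $y$ update, the matrix $W=X+\sigma(S+\mathcal A^*y+Z-C)$ vanishes on the edges and has trace $n$. The new $Z$ is the entrywise positive part of $Z-W/\sigma$. So $Z$ stays zero on the edges, and its diagonal has limit zero by Proposition 2.2. In the normalization of [1], our fixed penalty corresponds to $\sigma n^{-3/2}$.

(iii) *Partition problems.* Use the unit diagonal constraint, $\psi_0=0$, and $\psi_1(x)=x$ on $[-\ell,\infty)$ for fixed $\ell>0$. This is the relaxation of the maximum cut into $1+\sqrt n/\ell$ parts, of the kind used in frequency assignment. Every minimizer in Assumption 1(c) has variance at least $\ell^2p/(1-p)$. So all three theorems apply when $\ell^2p>4(1-p)$.

### 5.2 Comparison with Reported Iteration Counts

Theorem 4.1 agrees with the nearly constant counts for $\theta_+$ quoted in Section 1. For $\theta$ at $p=1/2$, Theorem 4.2 gives asymptotically $9.67$ rounds per decimal digit, or about $58$ rounds for six digits. On the instance `theta83`, which has $n=400$ and density about $1/2$, the counts in [1] are $110$ for the ADMM code SDPAD and $157$ for ADMM+. This comparison is only indicative, since those codes use their own parameter rules and a different residual.
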